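# IDEAL SPATIAL ADAPTATION IN THE PLANE: NEARLY MATCHING AN ORACLE WITH VARIABLE BANDWIDTH MATRIX AND VARIABLE DEGREE

Claude

*Autonomous unpublished manuscript*

A bounded function of two variables is observed in white noise of level $\sigma$. At each point an oracle chooses an ellipse and an arbitrarily high polynomial degree, balancing the variance against the uniform approximation error on the ellipse. No regularity is imposed on its choices. For each $1\le p\le2$ we construct an estimate whose $L_p$-risk is, for every function bounded by one, at most $\sigma^{-o(1)}$ times the integrated pointwise risk of the oracle. This yields the minimax exponents for classes of arbitrarily high inhomogeneous smoothness whose anisotropy changes freely from point to point. The estimate is not designed for computation.

*Key words and phrases.* Bandwidth matrix, local polynomials, anisotropy, spatial adaptation, oracle inequality, metric entropy.

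## 1. Introduction

A surface may be smooth in one region and rough in another, and where it is rough it is often still smooth along some direction. An ideal local smoother would therefore vary the size, orientation and eccentricity of its window, as well as the degree of its fit. We ask whether its accuracy can be reached without knowing the surface.

Donoho and Johnstone (1994) proposed to judge estimates against oracles of this kind. For curves, Lepski, Mammen and Spokoiny (1997) built a kernel estimate that comes within a logarithmic factor of the ideal local bandwidth at each point. Integration then gave nearly minimax rates over Besov classes; see also Goldenshluger and Nemirovski (1997). The argument depends on the fact that the intervals centered at a point are nested.

Ellipses are not nested. Kerkyacharian, Lepski and Picard (2001), Akakpo (2012) and Lepski (2015) treat anisotropy along fixed coordinate axes. The selection rule of Goldenshluger and Lepski (2008) admits rotated kernels. However, the bias it assigns to a kernel involves the bias of that same kernel at surrounding points. Donoho (1999) and Polzehl and Spokoiny (2003) obtain rates for images with edges. In approximation theory, varying anisotropy has been studied for a prescribed regular system of ellipses [Dahmen, Dekel and Petrushev (2010)] and asymptotically for smooth or piecewise smooth functions [Mirebeau and Cohen (2010)]. In these approaches the windows at neighboring points fit together.

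Here nothing of the sort is assumed. The oracle chooses its ellipse and its degree separately at each point, and the degree is unbounded. We show that, for bounded functions and $1\le p\le2$, its integrated $L_p$-risk can be attained up to a factor $\sigma^{-\delta}$ for every $\delta>0$ (Theorem 3.1). We deduce minimax exponents for classes with freely varying anisotropy and any degree of smoothness (Theorem 3.2), and the uniform entropy exponent for the classes of Hölder type among them (Theorem 3.3).

The corresponding pointwise inequality is false, so the route from local to global adaptation is closed. We use instead a covering result (Proposition 3.4), which turns an arbitrary field of windows into a short list of polynomials. Its form resembles the cap covering theorem of Bárány and Larman (1988) for convex bodies. High degrees are the main obstacle. Two crossing windows on which a function is constant carry the same constant. By contrast, $y^2/x$ is polynomial along vertical lines and along lines through the origin, and it has a pole.

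The results have limits. Bias is measured by the uniform local oscillation, which can exceed the bias of a particular kernel. We lose $\sigma^{-o(1)}$ rather than a logarithm, and for $p>2$ our bound involves a different functional. The estimate is defined by a global search and is not itself a kernel estimate. Only the plane is treated.

Section 2 defines the oracle and the estimate. The results are stated in Section 3, discussed through examples in Section 4 and proved in Section 5.

## 2. The oracle and the estimate

We observe
$$dY(z)=f(z)\,dz+\sigma\,dW(z),\qquad z=(x,y)\in Q=[0,1)^2,$$
where $W$ is a Brownian sheet, and we put $n=\sigma^{-2}$. The function $f$ belongs to the set $\mathcal F$ of Borel functions with $|f|\le1$, extended periodically to the plane.

A *window* at $z$ is a closed ellipse $E$ with center $z$ and diameter at most 1. Its area is $|E|$. Put
$$\operatorname{osc}_k(f,E)=\inf_{\deg P\le k}\ \sup_E|f-P|.$$
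The least squares fit of degree $k$ on $E$ has mean squared error, averaged over $E$, at most $\operatorname{osc}_k^2(f,E)+(k+1)^2\sigma^2/|E|$. We define the ideal risk at $z$ by
$$r(z,f)=\inf_{E,\,k}\Big\{\operatorname{osc}_k^2(f,E)+\frac{(k+1)^2\sigma^2}{|E|}\Big\},\tag{2.1}$$
where $E$ ranges over all windows at $z$ and $k$ over all nonnegative integers.

For $\sigma\le\varepsilon\le1$, and with $\sup\emptyset=0$, put
$$v_\varepsilon(z,f)=\sup\Big\{\frac{|E|}{(k+1)^2}:\operatorname{osc}_k(f,E)\le\varepsilon\Big\},\qquad N_\varepsilon(f)=\int_Q\frac{dz}{\max\{v_\varepsilon(z,f),\sigma^2/\varepsilon^2\}},$$
$$\Psi_p(f)=\sup_{\sigma\le\varepsilon\le1}\sigma^2\varepsilon^{p-2}N_\varepsilon(f).$$
The functions $r$ and $v_\varepsilon$ are semicontinuous in $z$, since a slightly shrunken window can be moved inside the original one. We have $1\le N_\varepsilon\le n$ and $\Psi_p\ge\sigma^p$. If $r<\varepsilon^2$, then $\sigma^2/v_\varepsilon\le r$. Hence $\sigma^2N_\varepsilon\le\int\min\{\varepsilon^2,r\}$, and
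$$\Psi_p(f)\le\int_Q r(z,f)^{p/2}\,dz\qquad\text{for }1\le p\le2.\tag{2.2}$$

Divide $Q$ into square *pixels* of side $1/\lceil n^2\rceil$. For an interval $I$, an affine function $\ell$ and $h>0$, the set
$$B(I,\ell,h)=\{(x,y):x\in I,\ |y-\ell(x)|\le h\}$$
is called a *box over* $I$ of half-height $h$. A *collage* of size $M$ is given by a list of at most $M$ boxes, each with a polynomial of degree at most $\log n$. It is constant on each pixel. To find its value, take the first box containing the center of the pixel and evaluate the corresponding polynomial at that center. The value is zero if there is no such box.

Let $\mathcal S_M$ be the finite family of nonempty sets $\{G>G'+t\}\subset Q$, where $G,G'$ are collages of size $M$ and $t$ is real. Call $g\in\mathcal F$ *feasible* if
$$\Big|\int_S dY-\int_S g\Big|<\sigma\sqrt{M|S|}\,\log^2n\qquad\text{for all }S\in\mathcal S_M,\ 1\le M\le n^2.\tag{2.3}$$
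Our estimate $\hat f_p$ is a feasible function that minimizes $\Psi_p$ up to a factor 2. It is zero if no function is feasible. A measurable choice is obtained by searching countable $L_1$-dense subsets of the sets $\{\Psi_p\le2^j\}$, $j\in\mathbb Z$. The construction combines constraints on residuals, in the spirit of Nemirovski (1985), with the comparison sets of Yatracos (1985). It uses only $p$ and $\sigma$.

## 3. Ideal spatial adaptation and near minimaxity

The main result requires no smoothness of $f$.

**THEOREM 3.1.** *Let $1\le p<\infty$ and $\delta>0$. For $\sigma\le\sigma_0(p,\delta)$ and all $f\in\mathcal F$,*
$$E_f\|\hat f_p-f\|_p^p\le\sigma^{-\delta}\,\Psi_p(f).$$
*In particular, for $1\le p\le2$,*
$$E_f\|\hat f_p-f\|_p^p\le\sigma^{-\delta}\int_Q r(z,f)^{p/2}\,dz.\tag{3.1}$$

Lepski, Mammen and Spokoiny (1997) describe Besov balls through local oscillations on intervals. We modify that description by letting each point use its best window of a given effective area. For $0<h\le1/2$ put
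$$\omega_f(z,h)=\inf\{\operatorname{osc}_k(f,E):E\text{ a window at }z,\ k\ge0,\ |E|>(k+1)^2h^2\}.$$
For $s,H>0$ and $0<\tau\le\infty$ let
$$\mathcal A^s_\tau(H)=\{f\in\mathcal F:\|\omega_f(\cdot,h)\|_\tau\le Hh^s\text{ for }0<h\le1/2\}.$$

**THEOREM 3.2.** *Let $1\le p<\infty$ and $\alpha=\min\{ps/(s+1),\,s\tau\}$. Suppose that $\alpha\le2$, as is always the case for $p\le2$. Then, for every $\delta>0$ and small enough $\sigma$,*
$$c\,\sigma^{\alpha}\le\inf_{\tilde f}\sup_{f\in\mathcal A^s_\tau(H)}E_f\|\tilde f-f\|_p^p\le\sup_{f\in\mathcal A^s_\tau(H)}E_f\|\hat f_p-f\|_p^p\le\sigma^{\alpha-\delta},$$
*where $c>0$ depends only on $s,\tau,H,p$.*

For $\tau\ge p/(s+1)$ the exponent is that of an ordinary Hölder ball of smoothness $s$. In this range, unknown and arbitrarily irregular anisotropy does not change the exponent. The same holds for entropy.

**THEOREM 3.3.** *For $s,H>0$, the logarithm of the number of $L_\infty$-balls of radius $\varepsilon$ needed to cover $\mathcal A^s_\infty(H)$ is $\varepsilon^{-2/s+o(1)}$ as $\varepsilon\to0$.*

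The source of these theorems is a deterministic statement. If the best windows formed a tiling, then $N_\varepsilon(f)$ would count the coefficients needed to describe $f$. The next result says that this count remains nearly sufficient however the windows overlap.

**PROPOSITION 3.4.** *Let $\delta>0$ and $n\ge n_0(\delta)$. For every $f\in\mathcal F$ and $\sigma\le\varepsilon\le1$ there is a collage $G$ of size at most $n^\delta N_\varepsilon(f)$ such that*
$$|f(z)-G(z)|\le n^\delta\varepsilon\qquad\text{for every }z\in Q\text{ with }v_\varepsilon(z,f)>\sigma^2/\varepsilon^2.$$

## 4. Some examples

We use Assouad's lemma [see Tsybakov (2009)] in the following form. Suppose that the $g_i$ have disjoint supports and $\|g_i\|_2\le C\sigma$. Then every estimate has $L_p$-risk at least $c(C,p)\sum\|g_i\|_p^p$ at one of the functions $f_0+\sum\theta_ig_i$, $\theta_i\in\{0,1\}$.

*Free axes.* Let $f\in\mathcal F$. Suppose that at each $z$ there are orthonormal vectors $e_1,e_2$, exponents $0<s_1,s_2\le s^*$ with $1/s_1+1/s_2\le2/s$, and a polynomial $P$ of degree at most $s^*$ such that
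$$|f(z+t_1e_1+t_2e_2)-P(t_1,t_2)|\le|t_1|^{s_1}+|t_2|^{s_2},\qquad|t_i|\le1/2.$$
The ellipses with semiaxes $\varepsilon^{1/s_i}/2$ show that $f\in\mathcal A^s_\infty(H)$ for some $H=H(s,s^*)$. The axes and exponents may depend on $z$ in any way.

*No pointwise bound holds.* On $[-1/2,1/2)^2$ let $f_\pm$ equal $\pm1$ on the square $\{|x|,|y|\le\sigma\}$. Let both functions equal $1$ on the rest of $\{|y|\le\sigma\}$, $-1$ on the rest of $\{|x|\le\sigma\}$, and zero elsewhere. Then $r(0,f_\pm)=O(\sigma)$. But $\|f_+-f_-\|_2=4\sigma$, so no estimate of $f(0)$ is consistent for both.

*The windows must be straight.* Suppose that (2.1) also admits the sets $\{|x-x_z|\le a,\ |y-\pi(x)|\le h\}$ of diameter at most 1, where $\pi$ is a parabola through $z=(x_z,y_z)$. Then no estimate satisfies (3.1) for $p=2$ and $\delta<1/18$.

To see this, put $\beta=\sigma^{1/3}$ and $t=\beta+|x|$. Take a smooth $\chi$ supported in $[-1,1]$, with $|\chi|\le1$ and $\chi(c)=c$ for $|c|\le1/2$. Take a smooth $\varphi\not\equiv0$ supported in $[0,1]$, with $|\varphi'|\le1/2$. On $[-1/2,1/2)^2$ define $f_\theta(x,y)=\chi(c)$, where $c$ solves
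$$y=c(x^2+\beta^2)+\beta^3\sum_{0\le i<1/(4\beta)}\theta_i\,\varphi(c/\beta-i).$$
Each $\theta_i$ changes the function by order $\beta^3/t^2$ on its own band, whose height is of order $\beta t^2$. The squared norm of the change is of order $\beta^6=\sigma^2$. So the minimax risk is at least a constant times $\sigma^2/\beta=\sigma^{5/3}$.

The oracle does better, as we see by splitting the square into three regions.

- Where $|y|\le4t^2$ and $|x|\le\beta^{5/6}$, it follows the parabola $c=\text{const}$, with fixed $a$ and $h=\beta^{10/3}$. This gives $r=O(\beta^{8/3})$ on an area $O(\beta^{5/2})$.
- Where $|y|\le4t^2$ and $|x|>\beta^{5/6}$, it uses degree 100 and semiaxes $\sigma^{0.01}t$ and $\sigma^{0.01}t^2$. After rescaling by $(t,t^2)$, each derivative of $f_0$ is bounded. Hence $r=O(\beta^6t^{-4}+\sigma^{1.98}t^{-3})$.
- Where $|y|>4t^2$, the function vanishes on a window of area of order $|y|^{3/2}$.

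Shortening the windows near $x=\pm1/2$ costs a logarithmic factor in the variance terms. In total, $\int r=O(\beta^{31/6})=O(\sigma^{5/3+1/18})$.

## 5. Proofs

Nearly all the work goes into Proposition 3.4. The theorems follow at the end of the section.

**PROOF OF PROPOSITION 3.4.** We replace each window by its axis, together with the thickest strip around the axis that windows cross at many places. Such a strip either carries a definite share of the integral $N=N_\varepsilon(f)$ or is filled by longer windows (Step 2). Crossing windows force $f$ to be nearly rational, and this approximation can be controlled close to its poles (Step 3). From these facts we find one polynomial that serves a share of about $1/N$ of any given finite set of points (Step 4).

### Step 1. Conventions and reduction to a fixed degree

Fix an integer $J\ge10$ with $51/J<\delta$, and put
$$k=J^2,\qquad\Lambda=\lceil n^{1/J}\rceil,\qquad K=n^{1/k},\qquad L=n^{1/\nu}.$$
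Here $\nu=\nu(n)\le\log\log n$ tends to infinity slowly, as specified below. For large $n$, $L$ exceeds any fixed power of $\log n$, and $K$ exceeds any fixed power of $L$.

We write $a\lesssim b$ if $a\le L^Cb$ with $C$ depending only on $J$, and $a\approx b$ if $a\lesssim b\lesssim a$. When $\lesssim$ occurs in both a hypothesis and a conclusion, any exponents are allowed in the hypothesis, and they determine the exponent in the conclusion. The supremum norm on $I$ is $\|\cdot\|_I$.

The degrees of all polynomials constructed below are bounded in terms of $J$ alone, independently of these exponents and of the following integer $m$. If $D^*$ is the bound, we take $m=2(D^*+k)+4$.

By *interpolation* we mean this consequence of Lagrange's formula. Suppose that a univariate polynomial of degree $D$ is $\lesssim S$ at $D+1$ points with $|t|\lesssim1$ and mutual distances $\gtrsim1$. Then it and its derivative are $\lesssim S$ for $|t|\lesssim1$.

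We identify affine functions with their graphs. To two lines attach the absolute difference of their slopes, truncated below at $n^{-20}$. To three lines attach the diameter of the set of their crossing abscissas (infinite if two are parallel), truncated to $[n^{-20},n]$. A family is *homogeneous* if all numbers of the first kind are $\approx$ each other, and so are all numbers of the second kind.

For slopes at most $n^2$, rounding these numbers to powers of $L$ produces at most $25\nu$ colors of each kind. By Ramsey's theorem, we can let $\nu$ grow so slowly that any $\sqrt{\log n}$ such lines contain $m^2$ homogeneous ones.

A box is *good* if its diameter is at most 1 and $f$ is within $2\varepsilon$ of a polynomial of degree at most $k$ on it. Let $w(z)$ be the supremum of the areas of good boxes centered at $z$. It is lower semicontinuous, and we claim that
$$w(z)\ge v_\varepsilon(z,f)/(2K^2).\tag{5.1}$$

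Indeed, let $|f-P|\le\varepsilon$ on a window $E$, with $\deg P\le k'$. Parametrize a diameter of $E$ by $[-1,1]$. Bernstein's growth inequality gives $|P(t)|\le2e^{k'|t|}$ for complex $t$. So the coefficient of $t^j$ is at most $2e(k'+1)^j$ in modulus. After $E$ is shrunk by the factor $(k'+1)K$, the Taylor polynomial of degree $k$ is within $1/n\le\varepsilon$ of $P$. Finally, an ellipse is the image of a disc under a lower triangular map, so it contains a concentric box with $2/\pi$ of its area. This proves (5.1).

Put $w_0=\sigma^2/(10K^2\varepsilon^2)\ge n^{-5/4}$, and call $z$ *regular* if $w(z)>w_0$. Then
$$\int_Q\frac{dz}{\max\{w,w_0\}}\le10K^2N.\tag{5.2}$$
If $v_\varepsilon(z,f)>\sigma^2/\varepsilon^2$, then $z$ has a good box of area greater than $5w_0$. This box contains the disc of radius $n^{-4/3}$ about $z$. Hence the center $\bar z$ of the pixel of $z$ is regular, and Markov's inequality for derivatives gives $|f(z)-f(\bar z)|\le5\varepsilon$. It therefore suffices to approximate $f$ at the regular pixel centers.

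### Step 2. Ladders

A *needle* is a segment whose $K$-fold dilate about its midpoint lies in a good box. Subsegments of needles are needles. The *coordinates of a box* are the affine coordinates that turn it into $[-1,1]^2$ and keep vertical lines vertical.

For each regular $z$ fix a good box centered at $z$, of area greater than $\max\{w_0,w(z)/2\}$. Let $\ell_z$ be its central line, $2a$ the length of its interval and $t$ its half-height. Then $a,t\ge n^{-5/4}/2$, and $\ell_z$ has slope at most $n^{5/4}$ in modulus.

Among the nested intervals $[i\Lambda^{-j},(i+1)\Lambda^{-j})$, let $I_z$ be the longest that contains the abscissa of $z$ and has length at most $a/(2K)$. Then $|I_z|\ge n^{-3/2}$, so fewer than $2J$ lengths occur. The closed graph $\gamma_z$ of $\ell_z$ over $I_z$ is a needle.

An *$h$-rung* of $z$ is a needle with midpoint on $\gamma_z$, endpoints at vertical distance $L^2h$ from $\ell_z$, and horizontal extent at most $|I_z|/L^2$. Let $h_z$ be the largest power of 2 for which there are $m^2$ such rungs whose midpoints have abscissas at least $|I_z|/L$ apart. The *ladder* of $z$ is $R_z=B(I_z,\ell_z,h_z)$. Its diameter is at most $2/K$. Vertical segments show that $h_z\ge t/(2KL^2)$, and hence
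$$h_z\ge n^{-3/2},\qquad|R_z|\ge w_0/\Lambda^2.$$

By maximality, the abscissas of the midpoints of all $2h_z$-rungs lie within $|I_z|/L$ of a set of fewer than $m^2$ points. Remove from $R_z$ all points whose abscissa is within $2|I_z|/L$ of this set or of an endpoint of $I_z$. The remainder $R_z^\circ$ has area at least $3|R_z|/4$. In the coordinates of $R_z$ it has the following property.

> **(R)** Suppose that a line of absolute slope at least $L^5$, possibly vertical, passes through $(x,y)$, where $|y|\le2$ and $x$ is an abscissa of $R_z^\circ$. Then its part between the heights $\pm2L^2$ is not a needle.

Otherwise that part would be a $2h_z$-rung in a forbidden place.

Call $z$ *charged* if $w\le\Lambda^3|R_z|$ on a subset of $R_z^\circ$ of area at least $|R_z|/4$.

**LEMMA 5.1.** *There is a set of at most $\Lambda^4N$ charged points with the following property. For every charged $z\in[-1,2]^2$, the set contains a point $z'$ with $I_{z'}=I_z$, $h_{z'}=h_z$ and $\|\ell_z-\ell_{z'}\|_{I_z}\le L^6h_z$.*

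**PROOF.** Take a maximal set of charged points of $[-1,2]^2$ in which no two are related in this way. Let $z,z'$ be members with the same interval and half-height. If $R_z^\circ$ met $R_{z'}$, then $\ell_{z'}$ would have absolute slope at least $(L^6-2)/2$ in the coordinates of $R_z$. A subsegment of $\gamma_{z'}$ would then contradict (R).

Thus the sets $R_z^\circ$ are disjoint for fixed $(|I_z|,h_z)$. Each contributes at least $1/(4\Lambda^3)$ to the integral of $1/\max\{w,w_0\}$ over $[-2,3]^2$. There are $O(J\log n)$ pairs $(|I_z|,h_z)$, so the lemma follows from (5.2). □

For $\rho>0$ let $\mathcal G^0_\rho$ be the set of needles of horizontal extent at least $\rho$. To form $\mathcal G^{j+1}_\rho$, add to $\mathcal G^j_\rho$ every needle that has $m$ *test points*. These are points of the needle that lie on members of $\mathcal G^j_\rho$ and whose mutual distances are at least $L^{-6}$ times its length. Let $X_\rho$ be the union of the needles in $\mathcal G^{4J}_\rho$. This set grows as $\rho$ decreases.

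**LEMMA 5.2.** *Every regular point $z$ that is not charged has $m^2$ regular successors $z'$, within distance $O(J/K)$ of $z$, with the following properties.*

(a) *They have a common interval, which strictly contains $I_z$. Their lines are homogeneous. In the norm $\|\cdot\|_{I_z}$, these lines are at distance $\lesssim h_z$ from $\ell_z$ and at mutual distances $\approx h_z$.*

(b) *Each successor is charged or satisfies $h_{z'}\ge h_z/L^8$.*

(c) *If all $\gamma_{z'}$ belong to $\mathcal G^j_\rho$, then $\gamma_z\in\mathcal G_\rho^{j+2}$.*

**PROOF.** The set $Z_z=\{z'\in R_z^\circ:w(z')>\Lambda^3|R_z|\}$ consists of regular points and fills at least half of $R_z$. Use the coordinates of $R_z$. By (R) for vertical lines, the good box of $z'\in Z_z$ has half-height at most $3KL^2$. Its interval therefore has length at least $2\Lambda^2$, and so $I_{z'}\supsetneq I_z$. By (R) again, $\ell_{z'}$ has absolute slope less than $L^5$. Thus $\|\ell_{z'}\|_{[-1,1]}\le3L^5$.

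We choose $\lceil\log n\rceil$ points of $Z_z$ according to one of two cases, with a small absolute constant $c$.

- *Steep case:* at least half of $Z_z$ has absolute slope at least $L$. Choose such points with abscissas at least $c/\log n$ from each other and from $\pm1$. Their lines cross the horizontal axis within $1/L$ of these abscissas.
- *Flat case:* at least half has absolute slope less than $L$. Choose such points whose lines are at least $c/\log n$ apart in $\|\cdot\|_{[-1,1]}$. This is possible because a strip of half-height $\eta$ over $[-1,1]$ has area $4\eta$.

If a chosen point $z'$ violates (b), replace it by a point of $Z_{z'}$, and repeat as needed. Each replacement enlarges the interval and moves the line by at most $3L^{-3}$ on $[-1,1]$. There are fewer than $2J$ replacements for each point, so the separations persist up to a factor 2. At least $(\log n)/(2J)$ of the resulting points share an interval, and $m^2$ of these have homogeneous lines. This gives (a) and (b).

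In the steep case, the crossings with $\gamma_z$ are test points, which proves (c).

In the flat case, take $m$ of the lines. They are bounded by $3L$ on $[-1,1]$ and are at least $1/L$ apart in norm. Of the $m^2$ rungs of the ladder, discard the two outermost. The others lie over $[-1,1]$ and meet all $m$ lines. The difference of two lines can fall below $L^{-3}$ in modulus over at most one rung; discard these rungs too. At least $m$ rungs remain. On each of them the crossings are test points, so it belongs to $\mathcal G^{j+1}_\rho$. The midpoints of these rungs are test points of $\gamma_z$. □

Fix the successors of every point. Put $\rho(z)=|I_z|$ if $z$ is charged. Otherwise let $\rho(z)$ be the smallest value of $\rho$ among the successors. The recursion has depth less than $2J$, so (c) gives
$$z\in\gamma_z\subset X_\rho\qquad\text{whenever }\rho\le\rho(z).\tag{5.3}$$

### Step 3. Rational boxes

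Fix $\rho$ and write $X=X_\rho$. An *axis over* $I$ is a line $\ell_z$ with $I\subset\overline{I_z}$ and $\gamma_z\subset X$. For axes $\ell_1,\dots,\ell_m$ put $\Delta_{ij}=\ell_i-\ell_j$. Let $q_i$ be a polynomial of degree at most $k$ with $|f(x,\ell_i(x))-q_i(x)|\le2\varepsilon$ on the $K$-fold dilate of $I$. The *hull* of the axes is $B(I,\ell_1,\max\|\Delta_{ij}\|_I)$.

The following terms refer to the coordinates of a box, with $\|\cdot\|=\|\cdot\|_{[-1,1]}$.

- Axes over its interval are *spread* if $\|\ell_i\|\lesssim1$ and $\|\Delta_{ij}\|\gtrsim1$.
- Spread axes are *in general position* if their slopes differ by $\gtrsim1$ and the crossing of any two is at distance $\gtrsim1$ from every third.
- A *spine* is a needle in $X\cap\{|z|\lesssim1\}$ of horizontal extent $\gtrsim1$.
- The box is *rational of degree $D$* if there are polynomials $A(x)$ and $F(x,y)$ of degree at most $D$, with $\|A\|\approx1$, such that $|Af-F|\lesssim\varepsilon$ on every spine.
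- The box is *braced* if $\{|z|\lesssim1\}$ contains $m^2$ needles of vertical extent $\gtrsim1$ on lines $x=x_a+\kappa_ay$, where $|\kappa_a|\le1/K$ and the $x_a$ are $\gtrsim1$ apart.

**LEMMA 5.3.** *Suppose that $m$ axes are in general position. There is a polynomial $P$ of degree at most $k$ with the following property. If $f$ is within $2\varepsilon$ of a polynomial of degree at most $k$ along the part $|z|\le\sqrt K$ of a line, then $|f-P|\lesssim\varepsilon$ on the part $|z|\lesssim1$ of that line. In particular, the box is rational.*

**PROOF.** Let $z_{ij}=(x_{ij},y_{ij})$ be the crossings. The formula of Chung and Yao (1977),
$$P(x,y)=\sum_{i<j\le k+2}f(z_{ij})\prod_{l\le k+2,\ l\ne i,j}\frac{y-\ell_l(x)}{y_{ij}-\ell_l(x_{ij})},$$
matches $f$ at $k+1$ separated points on each of the first $k+2$ axes. Interpolation gives the bound on these axes. It then gives the bound on the other axes, which cross them at separated points.

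Any further line makes an angle $\gtrsim1$ with all axes but one. By general position, any three of the resulting crossings span a distance $\gtrsim1$. Take every second crossing along the line and interpolate. □

We shall use Lagrange interpolation in $y$. Given $D\ge k$, put $d=D(D+1)/2$ and
$$V(x)=\prod_{i<j\le D+1}\Delta_{ij}(x),\qquad\lambda_i(x,y)=\prod_{j\le D+1,\ j\ne i}\frac{y-\ell_j(x)}{\Delta_{ij}(x)},\qquad i\le D+1.\tag{5.4}$$
Up to sign, $V\lambda_i$ is a product of $d$ factors of the form $\Delta_{jl}(x)$ or $y-\ell_j(x)$.

**LEMMA 5.4.** *A braced box with $m$ spread axes is rational, of a degree depending only on $J$.*

**PROOF.** Each $|\Delta_{ij}|$ is $\gtrsim1$ at all but one of the $x_a$. Keep $m$ braces at which all of them are $\gtrsim1$.

Consider $u=Af-F$ with $\|A\|\approx1$, and let $D\ge\max\{\deg A+k,\deg F\}$. Put
$$u_i(x)=A(x)q_i(x)-F(x,\ell_i(x)),\qquad S=\max_{i\le m}\|u_i\|.$$
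Along the $a$th brace, prolonged to $|y|\lesssim1$, the function $u$ is within $\lesssim\varepsilon$ of a polynomial $p_a(y)$ of degree at most $D$. Interpolation at the crossings with the axes bounds $p_a$ and $p_a'$ by $\lesssim S+\varepsilon$. The crossing with $\ell_i$ is within $\lesssim1/K$ of $(x_a,\ell_i(x_a))$. Therefore
$$|u_i(x_a)-p_a(\ell_i(x_a))|\lesssim S/K+\varepsilon.\tag{5.5}$$

Now replace $u$ by $\tilde u=V(u-\sum_{i\le D+1}\lambda_iu_i)$. This function has the same form, with $D+d$ in place of $D$. Lagrange's formula reproduces $p_a$, so (5.5) gives $|\tilde u_j(x_a)|\lesssim S/K+\varepsilon$ for all $j$ and $a$. Interpolation in $x$ yields $\tilde S\lesssim S/K+\varepsilon$.

Start from $u=f$, for which $S\le3$. After $k$ replacements we have $S\lesssim K^{-k}+\varepsilon\lesssim\varepsilon$. Hence $|u|\lesssim\varepsilon$ along the braces. The dilate of a spine crosses them at separated points, and one more interpolation finishes the proof. □

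The inequality $|Af-F|\lesssim\varepsilon$ says little where $A$ is small. The next lemma passes to a much smaller box, wherever it lies, with a loss that does not depend on the ratio of the sizes. Its proof uses the fact that converging straight lines must cross, which fails for the parabolas of Section 4.

**LEMMA 5.5.** *Let $\ell_1,\dots,\ell_m$ be homogeneous axes over $I$, where $n^{-2}\le|I|\le\rho$, and let their hull be rational of degree $D\ge k$. Suppose that they are spread in a box $B$ over $I'\subset I$ of half-height at least $n^{-2}$. Put $U=\sum_{i\le D+1}V\lambda_iq_i$. Then, in the coordinates of $B$,*
$$|f-U/V|\lesssim\varepsilon\quad\text{at all }z\in X\text{ with }|z|\lesssim1\text{ and }\min_{i\ne j}|\Delta_{ij}(x)|\gtrsim1.\tag{5.6}$$
*In particular, $B$ is rational of degree $d+k$.*

**PROOF.** The last assertion follows from (5.6) by interpolating $u=Vf-U$ along a spine.

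To prove (5.6) we use the coordinates of the hull, in which $\ell_1=0$. The axes are spread there, by homogeneity and because $\|\Delta_{ij}\|_I$ is comparable to $\|\Delta_{ij}\|_{I'}+|\Delta_{ij}'||I|$. Let $A,F$ be the polynomials of the hull. Lagrange's formula reproduces $F$, so
$$Au=V(Af-F)-\sum_iV\lambda_i\,\{Aq_i-F(x,\ell_i(x))\}.$$
The axes over $I$ are spines, so the polynomials in braces are $\lesssim\varepsilon$ for $|x|\lesssim1$. Each spine contains $m$ separated points with $|A|\gtrsim1$. Hence
$$|u|\lesssim\varepsilon\quad\text{on every spine.}\tag{5.7}$$

We distinguish two configurations.

- *Parallel:* all slope differences are below $L^{-C}$, with $C$ so large that $|\Delta_{ij}|\approx1$ throughout the range of $x$ used below. Put $\beta=1$.
- *Convergent:* otherwise. By homogeneity all slope differences are $\approx1$, so all crossings satisfy $|z|\lesssim1$. Move the origin to the crossing of $\ell_1$ and $\ell_2$. Let $\beta\lesssim1$ be the number attached to $\ell_1,\ell_2,\ell_3$ in Step 1, expressed in the present units. All crossings then satisfy $|z|\lesssim\beta$.

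Put
$$\langle z\rangle=\beta+|x|+|y|,\qquad\Omega(T)=\{|x|\le T,\ |y|\le T(\beta+|x|)\}.$$
Both $|V|$ and $|V\lambda_i|$ are $\lesssim\langle z\rangle^d$. Along the dilate of a needle, $u$ is therefore within $\lesssim\varepsilon\langle z\rangle^d$ of a polynomial of degree at most $d+k$.

At a point as in (5.6), all $|\Delta_{ij}(x)|$ are $\approx$ the half-height $h'$ of $B$ in the present units, and $|y|\lesssim h'$. Also $h'\approx\beta+|x|$. This is clear in the parallel case. In the convergent case it holds because every crossing abscissa is at distance $\approx h'$ from $x$, while a truncated $\beta$ is $\lesssim n^{-18}$. So the point lies in $\Omega(T_0)$ for some $1\le T_0\lesssim1$, and $|V|\approx\langle z\rangle^d$ there.

Let $S_j$ be the supremum of $|u|/\langle z\rangle^d$ over the points of $\Omega(3^{4J-j}T_0)$ that lie on members of $\mathcal G^j_\rho$. Put $S_{-1}=0$. It suffices to prove
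$$S_j\lesssim\varepsilon+S_{j-1},\qquad0\le j\le4J.\tag{5.8}$$
Let $z\in\gamma\cap\Omega(T)$, where $\gamma\in\mathcal G_\rho^j$ has length $l$ and $T=3^{4J-j}T_0$. Since $|I|\le\rho$, a needle with $l<1$ is not in $\mathcal G^0_\rho$ and so has test points.

*Short needles.* Suppose that $l<\frac12\min\{1,\beta+|x|\}$. Then $\gamma\subset\Omega(3T)$, and $\langle\cdot\rangle$ varies by a bounded factor on $\gamma$. Interpolation at the test points gives the required bound at $z$. In the remaining cases $l\gtrsim\langle z\rangle$.

*Long needles, parallel configuration.* If $\gamma$ has absolute slope at most a suitable power of $L$, it contains a spine through $z$, and (5.7) applies. Otherwise its dilate crosses all axes at separated points with abscissas within 1 of $x$. We have $|u|\lesssim\varepsilon$ at these points, and hence at $z$.

*Long needles, convergent configuration.* We need an elementary fact about a polynomial $\pi$ of bounded degree and scales $b\le l$:
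$$\|\pi\|_{[-b,b]}\le Sb^d,\quad\|\pi\|_{[-l,l]}\le Sl^d\quad\Longrightarrow\quad|\pi(t)|\le CS|t|^d\ \text{ for }b\le|t|\le l.\tag{5.9}$$
Indeed, its $i$th coefficient is at most $CS\min\{b^{d-i},l^{d-i}\}\le CS|t|^{d-i}$ in modulus. We apply (5.9) along lines, with arclength measured from the point where $\langle\cdot\rangle$ is smallest.

Let $b$ be this smallest value on the line of $\gamma$. We claim that
$$|u|\lesssim\varepsilon b^d\quad\text{on the part of the line where }\langle\cdot\rangle\lesssim b.\tag{5.10}$$

First let $b\lesssim\beta$. If no number attached to a triple of axes was truncated, the axes are in general position at scale $\beta$. Lemma 5.3 then gives one polynomial $P$ of degree at most $k$ with $|f-P|\lesssim\varepsilon$ on the line and on the axes, for $\langle\cdot\rangle\lesssim\beta$. If truncation occurred, this whole region lies in the good box belonging to $\ell_1$, and the same conclusion holds. Since Lagrange's formula reproduces $P$, we obtain (5.10).

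This argument applies to the axes themselves. Together with (5.7) and (5.9), it shows that $|u|\lesssim\varepsilon\langle\cdot\rangle^d$ along the axes for $|x|\lesssim1$. Now let $b\ge L^C\beta$ with $C$ large. Then the line crosses all axes but one at points with $\langle\cdot\rangle\approx b$ and mutual distances $\gtrsim b$. Interpolation gives (5.10) in this case too.

If $\langle z\rangle\le L^{C'}b$, where $C'$ is a large constant, then (5.10) is the required bound. Otherwise $|x|$ is much larger than $b$. Since $z\in\Omega(T)$, the line has absolute slope at most $2T$. All its points with abscissa between $3b$ and $3T$ in modulus therefore lie in $\Omega(3T)$.

If $l\ge1$, then $\gamma$ contains a spine through $z$, and we combine (5.7), (5.10) and (5.9). If $l<1$, then $l/b$ is so large that at most one test point has abscissa in $[-3b,3b]$. The other test points lie in $\Omega(3T)$. Interpolation gives $|u|\lesssim(\varepsilon+S_{j-1})l^d$ on the part of the line where $\langle\cdot\rangle\lesssim l$. Now (5.10) and (5.9) give the bound at $z$. This proves (5.8). □

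### Step 4. Selection of the boxes

**LEMMA 5.6.** *Let $Z\subset Q$ be a nonempty finite set of regular points. There are a number $\rho$, a box $B$ and a polynomial $P$, of degree bounded in terms of $J$, such that $|f-P|\lesssim\varepsilon$ on $B\cap X_\rho$ and*
$$\#\{z\in Z\cap B:\rho(z)=\rho\}\ge\frac{\#Z}{n^{50/J}N}.$$

**PROOF.** For $z\in Z$ form the chain $z=z_0,z_1,\dots,z_e$ by passing each time to a successor with the smallest value of $\rho$, until a charged point is reached. In this proof $I_i,\ell_i,h_i$ denote the interval, line and half-height of $z_i$. For $i<e$, let $\phi_i$ be one of the truncated slope differences among the successors of $z_i$.

After keeping a fraction $1/K$ of $Z$, we may assume that $e$ and all $|I_i|$ and $h_i$ are the same for all points, and that each $\phi_i$ is the same up to a factor 2. In particular, $\rho=\rho(z)=|I_e|$ is fixed. By (5.3), $\ell_i$ is an axis over $I_i$, and so is the line of every successor of $z_{i-1}$. Lemma 5.2(a) and (b) show that, for $i\ge1$,
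$$z\text{ is within vertical distance }\lesssim h_{i-1}\text{ of }\ell_i.\tag{5.11}$$

Call a subset *settled at $i$* if its points share $I_i$ and the following holds: whenever $m$ of their lines $\ell_i$ are spread in their hull, that hull is rational. We note one way to obtain such a subset.

> **(T)** If the points of a set share $I_i$, and their lines $\ell_i$ are within $\lesssim h_i$ of each other on $I_i$, then a fraction $K^{-3}$ of them is settled at $i$.

Indeed, such a fraction has its lines within $h_i/K$ of one of them. The rungs of that one line brace all the hulls, and Lemma 5.4 applies.

By Lemma 5.1 and (T), a fraction $(\Lambda^4K^4N)^{-1}$ of the original set is settled at $e$. Now let $Z_i$ be settled at $i$. We show that a fraction $K^{-20}$ of $Z_i$ either lies in a box with the required polynomial or, if $i\ge1$, is settled at $i-1$. Since there are at most $2J$ stages, this proves the lemma. Each stage raises the degree by at most one application of Lemma 5.5, so the degrees depend on $J$ only.

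Put $(a,b)=(|I_{i-1}|,h_{i-1})$ if $i\ge1$, and $(a,b)=(n^{-10},n^{-2})$ if $i=0$. Consider the boxes $B=B(I',\ell^*,h)$ with $I'\subset I_i$, $|I'|\ge a$ and $b\le h\le4$. Let
$$Z(B)=\{z=(x,y)\in Z_i:x\in I',\ \|\ell_i-\ell^*\|_{I'}\le h\}.$$
Choose $B$ to maximize $(|I'|h)^{-1/k}\,\#Z(B)$ up to a factor 2. This device is a form of the two-ends reduction of Wolff (1995). Comparison with $B(I_i,0,4)$ gives $\#Z(B)\ge K^{-13}\#Z_i$. Comparison with smaller boxes gives two further facts.

(i) If $h\ge Lb$, at most a fraction $2L^{-1/k}$ of $Z(B)$ has $\ell_i$ within $h/L$ of a given line on $I'$.

(ii) If $|I'|\ge La$, at most a fraction $2L^{-1/k}$ of $Z(B)$ has its abscissa in a given interval of length $|I'|/L$.

We also record how the construction ends.

> **(F)** Suppose that (5.6) holds for a box $B(I',\ell^*,h^*)$ with $h^*\ge h$, and that $|I'|\ge La$ or $i=0$. Then the required box and polynomial exist.

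To see this, use the coordinates of that box. At least half of $Z(B)$ satisfies $\min|\Delta_{jl}(x)|\gtrsim1$. This follows from (ii) if $|I'|\ge La$. Otherwise $|I'|<Ln^{-10}$, and each $\Delta_{jl}$ is constant on $I'$ up to a factor 2.

A fraction $1/(3K)$ of these points lies over an interval of length $1/K$ on which all $|\Delta_{jl}|\gtrsim1$. On this interval $V=V(x_0)(1-\theta)$, with a polynomial $\theta$ satisfying $|\theta|\le K^{-1/2}$. Put
$$P=\frac{U}{V(x_0)}\sum_{j<2k}\theta^j=\frac UV\,(1-\theta^{2k}).$$
By (5.11), or because $z\in\ell_0$ when $i=0$, the points lie in a box of half-height $\lesssim1$ over the short interval. By (5.6), $|f-P|\lesssim\varepsilon$ on the intersection of this box with $X_\rho$. This proves (F).

*Case 1: $h\ge Lb$.* By (i), there are $\lceil\log n\rceil$ lines $\ell_i$ at mutual distances at least $h/L$ on $I'$. Take $m$ homogeneous ones. They are spread in $B$ and in their hull over $I_i$. The hull is rational because $Z_i$ is settled, so Lemma 5.5 applies to $B$.

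If (F) does not apply, then $i\ge1$ and $a\le|I'|<La$. A fraction $1/(L+2)$ of $Z(B)$ then shares $I_{i-1}$. On this interval their lines $\ell_{i-1}$ are within $\lesssim h$ of $\ell^*$. Every spine of a hull of these lines is thus a spine of the rational box $B$. So these points are settled at $i-1$.

*Case 2: $h<Lb$ and $i=0$.* The box $B$ contains $Z(B)$ and lies in the good box of any point of $Z(B)$. The polynomial of that good box will do.

*Case 3: $h<Lb$, $i\ge1$ and $|I'|\le K^2a$.* A fraction $1/(K^2+2)$ of $Z(B)$ shares $I_{i-1}$. On this interval their lines $\ell_{i-1}$ are within $\lesssim h_{i-1}$ of $\ell^*$. Apply (T).

*Case 4: $h<Lb$, $i\ge1$ and $|I'|>K^2a$.* By (ii), we can choose $m^2$ points of $Z(B)$ whose abscissas $x_j$ are $\gtrsim|I'|$ apart. For each of them, either $\gamma_{z_{i-1}}$ or a rung of $z_{i-1}$ has vertical extent at least $b$ relative to $\ell^*$. This needle has horizontal extent at most $a$ and lies within $\lesssim h$ of $\ell^*$. Hence $B$ is braced.

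Let $C_1$ be a large constant. If $\phi_{i-1}|I'|\le L^{C_1}h$, take one of the chosen points. The lines of the successors of its $z_{i-1}$ are homogeneous and spread in $B$. Lemma 5.4, Lemma 5.5 with $I=I'$, and (F) finish the argument.

Otherwise put $h^*=\phi_{i-1}|I'|$ and use the coordinates of $B(I',\ell^*,h^*)$. For the $j$th chosen point, the lines of the $m^2$ successors of $z_{i-1}$ pass within $L^{C-C_1}$ of $(x_j,0)$. Their slopes are $\lesssim1$ and differ by $\approx1$. The exponents here, including $C$, do not depend on $C_1$.

Select one of these lines for each $j=1,\dots,m$ in turn. Require its slope to differ by $\gtrsim1$ from zero and from the earlier slopes. Require also that it stay at distance $\gtrsim1$ from the earlier crossings. The earlier lines, and hence their crossings, are at distance $\gtrsim1$ from $(x_j,0)$. So for large $C_1$ each requirement excludes at most one candidate. There are fewer than $m^2$ requirements, and the selection is possible.

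The selected axes are in general position and hence homogeneous. Lemma 5.3, Lemma 5.5 with $I=I'$, and (F) finish the argument. □

Apply Lemma 5.6 to the set of all regular pixel centers. Remove the points that it counts, and repeat. The set is exhausted after at most $n^{51/J}N$ rounds. List the boxes in order of increasing $\rho$.

The first box that contains a regular pixel center $z$ has $\rho\le\rho(z)$. By (5.3), $z\in X_\rho$, so the polynomial of this box is within $\lesssim\varepsilon$ of $f(z)$. In view of Step 1, Proposition 3.4 is proved. □

**PROOF OF THEOREM 3.1.** A set in $\mathcal S_M$ is determined by the signs of at most $n^9$ affine functions of $O(M\log^2n)$ real parameters. These signs record which pixel centers lie in which boxes, and how the polynomials compare there. Since $A$ affine functions of $e$ variables have at most $(2A+1)^e$ sign patterns, $\log\#\mathcal S_M=O(M\log^3n)$. The Gaussian tail bound shows that $f$ is feasible except on an event of probability at most $\exp(-\frac13\log^4n)$. This event is negligible, because $\Psi_p\ge\sigma^p$ and the loss is bounded.

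Let $f$ and $g$ be feasible. Put $u=f-g$ and $\Psi=\Psi_p(f)+\Psi_p(g)$. It suffices to show that, for every $\delta>0$ and large $n$,
$$\|u\|_p^p\le n^\delta\Psi.\tag{5.12}$$

First let $p>1$. Fix a small $\eta>0$. For $\sigma\le\varepsilon\le1$ put $a=n^\eta\varepsilon$ and $N=N_\varepsilon(f)+N_\varepsilon(g)$. Proposition 3.4 gives collages $G,G'$ of size $M\le n^\eta N$. They are within $a$ of $f$ and $g$, respectively, outside a set $O$ with
$$|O|\le\sigma^2N/\varepsilon^2\le\Psi\varepsilon^{-p}.$$
Put $S=\{G>G'+3a\}$. Then $u>a$ on $S\setminus O$, and $\{u>5a\}\subset S\cup O$. By (2.3) and Hölder's inequality,
$$a|S|\le a|O|+\|u\|_p|O|^{1-1/p}+2\sigma\sqrt{M|S|}\,\log^2n.$$
Solve for $|S|$ and treat $-u$ in the same way. This gives
$$a^p\,|\{|u|>5a\}|\le Cn^{p\eta}\big(\Psi+\|u\|_p\Psi^{1-1/p}\big).$$
Sum over $\varepsilon=2^j\sigma\le1$, and use $\sigma^p\le\Psi$ for the part where $|u|\le5n^\eta\sigma$. We obtain
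$$\|u\|_p^p\le n^{2p\eta}\big(\Psi+\|u\|_p\Psi^{1-1/p}\big).$$
Hence $\|u\|_p^p\le Cn^{2p^2\eta/(p-1)}\Psi$, which gives (5.12) for small $\eta$.

For $p=1$, apply this result with exponent $1+\delta$. Since $\Psi_{1+\delta}\le\Psi_1$ and $\Psi\ge\sigma$, we get $\|u\|_1\le(n^\delta\Psi)^{1/(1+\delta)}\le n^{2\delta}\Psi$. Finally, (3.1) follows from (2.2). □

**PROOF OF THEOREM 3.2.** Let $f\in\mathcal A^s_\tau(H)$ and $\tau_0=\min\{\tau,2/s\}$. For $h\le1/2$, the inequality $v_\varepsilon(z,f)\le h^2$ implies $\omega_f(z,h)\ge\varepsilon$. Hence
$$|\{v_\varepsilon\le h^2\}|\le C(h^s/\varepsilon)^{\tau_0},$$
and for $h>1/2$ this bound is trivial. With $h_0=\sigma/\varepsilon$ it follows that
$$\frac{\sigma^2N_\varepsilon}{\varepsilon^2}\le4\sum_{h=2^jh_0\le2,\ j\ge0}\Big(\frac{h_0}h\Big)^2|\{v_\varepsilon\le h^2\}|\le C\log n\,\Big(\frac{\sigma^s}{\varepsilon^{s+1}}\Big)^{\tau_0}.$$
The left-hand side is also at most 1. Multiplying by $\varepsilon^p$ and maximizing gives
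$$\Psi_p(f)\le C\sigma^{\min\{ps/(s+1),\,s\tau_0\}}\log n=C\sigma^\alpha\log n.$$
The upper bound now follows from Theorem 3.1.

For the lower bound we apply Assouad's lemma to smooth bumps of height $a$ on disjoint squares of side $b$. Discs show that any sum of such bumps satisfies $\omega_f(\cdot,h)\le Ca\min\{1,(h/b)^s\}$. Moreover, $\omega_f(\cdot,h)$ vanishes at distance greater than $h$ from the squares.

First take $b=\sigma^{1/(s+1)}$ and $a=cb^s$, and fill $Q$ with the squares. This gives the order $\sigma^{ps/(s+1)}$. If $s\tau\le2$, take also $b=\sigma$ and $a=c$, and fill a square of area of order $\sigma^{s\tau}$. This gives the order $\sigma^{s\tau}$. For small $c$ both families lie in $\mathcal A^s_\tau(H)$. For the second family this uses $\sigma^{s\tau}+h^2\le2h^{s\tau}$ when $\sigma\le h\le1/2$. □

**PROOF OF THEOREM 3.3.** Put $h=(\varepsilon/(2H))^{1/s}$ and $\sigma=\varepsilon h$. For $f\in\mathcal A^s_\infty(H)$ we have $v_\varepsilon>h^2=\sigma^2/\varepsilon^2$ almost everywhere, and $N_\varepsilon\le h^{-2}$. By Proposition 3.4, $f$ is within $n^\delta\varepsilon$ in $L_\infty$ of a collage of size at most $n^\delta h^{-2}$.

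Truncate these collages to $[-1,1]$ and round their values to multiples of $\varepsilon$. Counting sign patterns as before leaves at most $\exp(Cn^\delta h^{-2}\log^3n)$ functions. Since $n$ is of the order of a fixed power of $1/\varepsilon$ and $\delta$ is arbitrary, the upper bound follows. The first family of bumps in the preceding proof, with $a=3\varepsilon$, gives the lower bound. □
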